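\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\diag}{diag}

\title{The Dimension-Free Regret of Online Control against\\ Marginally Stable Policies with Bounded Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

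\begin{abstract}
We study online control of a known linear system with bounded adversarial disturbances and adversarial convex costs. The comparator is any linear policy, static or dynamic, whose gain and closed-loop powers are bounded and whose trajectory stays in a ball of known radius. Assuming that a given feedback makes the plant forget its inputs at a fixed geometric rate, we obtain regret $\tilde O(T^{5/6})$. The bound does not depend on the state dimension, or on the comparator's stability margin, eigenvalues or order. The algorithm is deterministic, and its amortized time per round is polynomial in the plant's dimensions and polylogarithmic in $T$.

For plants with finite input memory, we determine the dimension-free minimax regret as a function of the comparator's margin $\gamma$. It is $\tilde\Theta(\sqrt T/\gamma)$ for $\gamma\ge T^{-1/3}$, $\Theta(T^{5/6})$ for $|\gamma|\le T^{-1/3}$, and $\Theta(T\sqrt{|\gamma|})$ for unstable comparators with $\gamma\le-T^{-1/3}$. For strongly convex costs and $\gamma=0$, a well-conditioned nonnegative real spectrum improves the rate to $\tilde\Theta(T^{3/4})$, while general dynamic policies remain at $\Theta(T^{5/6})$.
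\end{abstract}

\section{Introduction}

In online control, a learner steers a linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
with state $x_t\in\R^d$ and input $u_t\in\R^n$. An adversary picks the disturbances $w_t$. It also picks convex costs $c_t(x_t,u_t)$, each revealed after $u_t$ has been played. We consider known matrices $A,B$ and a fully observed state; see \cite{HS} for background.

\paragraph{Regret and the Stability Margin.}
The learner is compared with a policy $\pi$ that faces the same disturbances:
\[
\Reg_T(\pi)=\sum_{t=0}^{T-1}\big(c_t(x_t,u_t)-c_t(x^\pi_t,u^\pi_t)\big).
\]
The standard efficient methods require the closed loop of $\pi$ to contract at a rate $1-\gamma$. They replace $\pi$ by a function of the last $\tilde O(1/\gamma)$ disturbances, and their regret is polynomial in $1/\gamma$.

\paragraph{Marginally Stable Comparators.}
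Brahmbhatt, Buzaglo, Druchyna and Hazan \cite{OSC} point out that policies with tiny $\gamma$ can be far cheaper than policies with a comfortable margin, even on a scalar plant. For closed loops with nonnegative real eigenvalues, they use spectral filters to make the running time polylogarithmic in $1/\gamma$. Their regret bound is $\tilde O(\sqrt T/\gamma^4)$, which is sublinear only for $\gamma\gg T^{-1/8}$.

In sequence prediction, spectral filtering gives regret that depends on neither the margin nor the hidden dimension \cite{HSZ}. We ask whether control admits such a guarantee. At $\gamma=0$ nothing bounds the comparator's state in advance, so we compete with those policies that stay within a radius $D$ on the disturbances that actually occur.

\subsection{Our Contributions}

All upper bounds assume a known feedback under which the \emph{plant} has short input memory (Assumption~\ref{as:plant}). Without an assumption on the plant, regret can be linear (Lemma~\ref{lem:plant}). The \emph{comparator} may remember its inputs forever.

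\smallskip\noindent\textbf{Regret without Margin or Dimension:}
Our algorithm, \emph{Learned-Spectrum Control} (LSC), has regret $\tilde O(T^{5/6})$ against all linear policies with bounded gain, bounded closed-loop powers and bounded trajectory. The closed loop may have complex eigenvalues and need not be diagonalizable. The policy may have any number of internal states. The amortized time per round depends on $T$ only through a factor $\log^3T$. See Table~\ref{tab:cmp}.

\smallskip\noindent\textbf{The Minimax Dependence on the Margin:}
For plants with finite input memory, the dimension-free regret grows like $\sqrt T/\gamma$, up to a logarithm, until $\gamma$ falls to $T^{-1/3}$. It then stays at $\Theta(T^{5/6})$ on a window extending to $\gamma=-T^{-1/3}$, past the boundary of stability. Below that window it is $\Theta(T\sqrt{|\gamma|})$. For $\gamma\ge0$ the lower bounds already hold for the policies of \cite{OSC}.

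\smallskip\noindent\textbf{The Role of Real Eigenvalues:}
The spectral assumption of \cite{OSC} does not change those rates, but it helps in two other situations. For strongly convex costs it improves the exponent from $5/6$ to $3/4$. If the internal state of a dynamic comparator is unconstrained, it improves the exponent from $1$ to $5/6$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method&Regret&Time per round&Comparators\\
\midrule
GPC \cite{GPC}&$\tilde O(\gamma^{-5.5}\sqrt T)$&$\gamma^{-1}\log T$&static, $\gamma>0$\\
OSC \cite{OSC}&$\tilde O(\gamma^{-4}\sqrt T)$&$\log^4(T/\gamma)$&static, real spectrum, $\gamma>0$\\
\cite{Xu}, run on a net of gains&$\tilde O(\sqrt{ndT})$&$T^{O(nd)}$&static, $\gamma\ge0$\\
\textbf{LSC}&$\tilde O(n^{1/6}T^{5/6})$&$\log^3T$&any order, any spectrum, $\gamma\ge0$\\
\bottomrule
\end{tabular}
\caption{Times omit polynomial factors in $n,d$. The first two rows are as reported in \cite{OSC}, where $\gamma$ also controls the plant's memory and the size of the state. The last two rows fix the plant's constants and the radius $D$.}
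\label{tab:cmp}
\end{table}

\subsection{Related Work}

\noindent\textbf{Online Nonstochastic Control:}
The model is due to \cite{GPC}, building on the strong stability condition of \cite{Cohen}. The dependence on the margin was improved in \cite{KDK,Xu}. Spectral control was extended to partial observation in \cite{DSC}, with regret $\tilde O(\sqrt T/\gamma^{11})$, and complex eigenvalues are listed there as an open direction.

The closest margin-free result is that of Xu \cite{Xu}, who obtains $O(\sqrt{T\log N})$ regret against $N$ simulable policies with bounded trajectory gaps. For a net of linear policies, $\log N$ grows with the number of policy parameters. This gives smaller regret than ours in low dimension, at exponential computational cost. It gives no bound uniform in the dimension or the policy order. Dimension-free guarantees for stochastic adaptive LQR, which depend on stability parameters, appear in \cite{PSAB}.

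\smallskip\noindent\textbf{Spectral Filtering:}
The method was introduced for symmetric systems in \cite{HSZ} and extended to complex eigenvalues in \cite{HLSZZ}. Recent dimension-free predictors restrict the arguments of the eigenvalues \cite{MH} or pay for each difficult mode \cite{RAH}. Marginally stable prediction by least squares is studied in \cite{Ghai}. These predictors use past outputs of the system being learned. A controller never sees the actions of its comparator.

\smallskip\noindent\textbf{Online Convex Optimization:}
We use gradient descent \cite{Zink}, matrix exponential weights \cite{TRW}, and the constraint reduction of \cite{CO,Cut}. Learning a combination of kernels is a familiar idea \cite{Hoi}, as is reducing control to learning with delay \cite{FS}. Section~\ref{sec:real} uses the Online Newton Step \cite{HAK} with the prediction constraints of \cite{Luo} and the interleaving of \cite{WO}.

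\smallskip\noindent\textbf{Operator Theory and Fast Filtering:}
The averaging in Section~\ref{sec:approx} was suggested by Peller's estimates for power-bounded operators \cite{Peller}, which write a power as a convolution of two sequences of powers. We replace one of those sequences by the comparator's trajectory. Our implementation uses online convolution \cite{FiSt,FF}, in the spirit of the fast exact adaptive filters of \cite{BD}.

\section{Algorithm and Main Result}

We split a comparator's action into a \emph{driven part}, caused by recent disturbances, and a \emph{free part}, caused by its earlier state. Methods based on a margin discard the free part because it is small. Here it is not small, so we learn it anew in every block of $m$ rounds. Its amplitudes change between blocks, but one spectral measure controls it in all of them, and the algorithm learns that measure.

\subsection{Algorithm}

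We play $u_t=K_0x_t+v_t$, where $K_0$ is a given feedback. The response of $z=(x,u)$ to $v$ is
\[
\Phi_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad
\Phi_i=\begin{bmatrix}I\\K_0\end{bmatrix}(A+BK_0)^{i-1}B\quad(i\ge1),
\]
and its tail is $\psi(\tau)=\sum_{i\ge\tau}\norm{\Phi_i}$. The constants $\kappa,\Gamma,G,W,D$ bound gains, $\psi(0)$, gradients, disturbances and comparator trajectories (Section~\ref{sec:prelim}). Put $R=2\kappa D$ and $G_0=7\kappa\Gamma^2GD$.

Fix integers $1\le\tau\le m\le T$. Block $j$ is $I_j=\{jm,\dots,(j+1)m-1\}$, and $j(t)$ is the block containing $t$. For $t\in I_j$, the features are tapered disturbances:
\begin{equation}\label{eq:feat}
\phi_t=\big(\omega_j(t-k)\,w_{t-k}\big)_{k=1}^{3m}\in\R^{3md},\qquad
\omega_j(i)=\tfrac1m\,|\{s\in I_{j-2}:s\le i\}|.
\end{equation}
The action $v_t$ is the projection of a proposal $\tilde v_t$ onto the ball of radius $R$. Its feedback is
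\begin{equation}\label{eq:grad}
\ell_t=\frac1{G_0}\sum_{\substack{0\le i<\tau\\ t+i<T}}\Phi_i^\top\nabla c_{t+i}(z_{t+i}),\qquad
g_t=\begin{cases}
\ell_t-\dfrac{\ip{\ell_t,\tilde v_t}}{\norm{\tilde v_t}^2}\tilde v_t&\text{if }\norm{\tilde v_t}>R,\ \ip{\ell_t,\tilde v_t}<0,\\
\ell_t&\text{otherwise.}
\end{cases}
\end{equation}
Both vectors are known before round $t+\tau$. Each block is summarized at the frequencies $\theta_l=\pi l/m$, $0\le l<2m$, by
\begin{equation}\label{eq:stats}
f_{jl}=\sum_{t\in I_j}e^{-\ii t\theta_l}g_t,\qquad
V_j=2\tau\sum_{t\in I_j}g_tg_t^\top,\qquad
X_{jl}=f_{jl}f_{jl}^*-3V_j.
\end{equation}
Even and odd blocks are learned separately, so that delayed feedback arrives before it is needed.

\begin{algorithm}[h]
\caption{Learned-Spectrum Control}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,\tau,m,K_0,R,G_0$ and step sizes $\eta_1,\eta_2$.
\FOR{$j=0,1,\dots$}
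\STATE $Q_{jl}=\frac1{2m}\exp\big(\frac1{36m^2}\sum_{i<j,\ i\equiv j\ (2)}X_{il}\big)$ for $0\le l<2m$.
\STATE $J_k=\operatorname{Re}\sum_le^{\ii k\theta_l}Q_{jl}$ for $|k|<m$.
\FOR{$t\in I_j$ with $t<T$}
\STATE Driven part: $p_t=-\eta_1\sum_{s\le t-\tau,\ j(s)\equiv j\ (2)}\ip{\phi_s,\phi_t}\,g_s$.
\STATE Free part: $y_t=-\eta_2\sum_{s\le t-\tau,\ s\in I_j}J_{t-s}\,g_s$.
\STATE Project $\tilde v_t=p_t+y_t$ onto the ball of radius $R$ to get $v_t$. Play $u_t=K_0x_t+v_t$.
\STATE Observe $c_t$ and $x_{t+1}$. Recover $w_t$ from \eqref{eq:lds} and $g_{t-\tau+1}$ from \eqref{eq:grad}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

The main theorem constrains only the first $3m$ powers of the comparator's closed-loop matrix $F_\pi$.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose Assumptions~\ref{as:plant} and~\ref{as:cost} hold, and let $\Lambda_1,\Lambda_2>0$. Run Algorithm~\ref{alg} with
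\[
\eta_1=\frac{2\kappa\Lambda_1}{W}\sqrt{\frac n{\tau T}},\qquad
\eta_2=2\kappa\Lambda_2D\sqrt{\frac{8N}{\Psi}},
\]
where $N=\lceil T/m\rceil$ and $\Psi=6\tau T+72nm^2\log(6m)$. Let $\pi$ be any $D$-bounded linear policy of gain at most $\kappa$, with $\norm{F_\pi^k}\le\Lambda_1$ for $0\le k<3m$ and $\norm{F_\pi^k}\le\Lambda_2$ for $m\le k<3m$. Then
\[
\Reg_T(\pi)\le14\kappa^2\Gamma^2GD\Big[6\Lambda_1mW\sqrt{n\tau T}
+\Lambda_2D\Big(5T\sqrt{\tfrac\tau m}+17\sqrt{nmT\log(6m)}\Big)+3\psi(\tau)DT\Big].
\]
A round takes one gradient evaluation and $O(d^2+n^3+n(n+d)\log^3T)$ amortized operations.
\end{theorem}

Balancing the first two terms gives the margin-free bound.

\begin{corollary}\label{cor:main}
Let $T\ge n(D/W)^4\log^3(6T)$ and $m=\lceil(D/W)^{2/3}(T/n)^{1/3}\rceil$. In the setting of Theorem~\ref{thm:main}, suppose $\tau\le m$ and $\psi(\tau)\le1/T$, and take $\Lambda_1=\Lambda_2=\kappa^2$. Every $D$-bounded linear policy with gain at most $\kappa$ and $\sup_k\norm{F_\pi^k}\le\kappa^2$ satisfies
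\[
\Reg_T(\pi)=O\big(\kappa^4\Gamma^2\sqrt\tau\cdot G\,n^{1/6}W^{1/3}D^{5/3}\,T^{5/6}\big),
\]
with an absolute implied constant.
\end{corollary}

If $\norm{\Phi_i}$ decays at a fixed geometric rate, then $\tau=O(\log T)$ suffices. Lemma~\ref{lem:lowA} shows that the factor $Gn^{1/6}W^{1/3}D^{5/3}T^{5/6}$ cannot be improved.

For the next two theorems, $\cP(\kappa,\gamma)$ is the class of linear policies with margin $\gamma$, and $\cS(\kappa,\gamma)$ is its subclass with a well-conditioned nonnegative real spectrum. The \emph{dimension-free minimax regret} is the worst case over all $d$, for plants with finite input memory and fixed constants. See Definitions~\ref{def:class} and~\ref{def:minimax}.

\begin{theorem}\label{thm:window}
For convex costs, the dimension-free minimax regret against the $D$-bounded policies in $\cP(\kappa,\gamma)$ is
\[
\begin{cases}
\Omega(\sqrt T/\gamma)\text{ and }O(\sqrt T\log T/\gamma)&\text{if }T^{-1/3}\le\gamma\le1/2,\\
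\Theta(T^{5/6})&\text{if }|\gamma|\le T^{-1/3},\\
\Theta(T\sqrt{|\gamma|})&\text{if }-1/2\le\gamma\le-T^{-1/3}.
\end{cases}
\]
Algorithm~\ref{alg} attains the upper bounds. The lower bounds hold for static policies in $\cS(\kappa,\gamma)$.
\end{theorem}

\begin{theorem}\label{thm:real}
At $\gamma=0$, for policies of arbitrary order, the dimension-free minimax regret is:
\begin{center}\upshape
\begin{tabular}{llcc}
\toprule
Class&Bounded by $D$&Convex costs&Strongly convex costs\\
\midrule
$\cS(\kappa,0)$&$(x,u)$, with or without internal state&$\tilde\Theta(T^{5/6})$&$\tilde\Theta(T^{3/4})$\\
$\cP(\kappa,0)$&$(x,u)$ and internal state&$\Theta(T^{5/6})$&$\Theta(T^{5/6})$\\
$\cP(\kappa,0)$&$(x,u)$ only&$\Theta(T)$&$\Theta(T)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\paragraph{Proof Roadmap.}
Section~\ref{sec:overview} derives Theorem~\ref{thm:main} from four lemmas, which are proved in Sections~\ref{sec:approx} and~\ref{sec:learn}. Section~\ref{sec:time} gives the implementation. Sections~\ref{sec:lower} and~\ref{sec:real} prove Theorems~\ref{thm:window} and~\ref{thm:real}.

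\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Norms are Euclidean for vectors and operator norms for matrices, and $\norm\cdot_F$ is the Frobenius norm. For matrices, $\ip{X,Y}=\Tr(X^*Y)$. All signals vanish at negative times, and $g_t=0$ for $t\ge T$. The symbol $\nabla$ denotes a subgradient, and a tilde on $O$ or $\Theta$ hides powers of $\log T$. We count real arithmetic operations and charge $O(n^3)$ for the exponential of an $n\times n$ Hermitian matrix.

\subsection{Setting}
Throughout, $\kappa\ge1$ and $D\ge W>0$.

\begin{assumption}\label{as:plant}
The learner knows a matrix $K_0$ with $\norm{K_0}\le\kappa$ and $\sum_{i\ge0}\norm{\Phi_i}\le\Gamma$. The disturbances satisfy $\norm{w_t}\le W$.
\end{assumption}

Note that $\Gamma\ge\norm{\Phi_0}=1$. Every controllable plant has a $K_0$ that makes $A+BK_0$ nilpotent, with constants $\kappa,\Gamma,\tau$ that depend on the plant.

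\begin{assumption}\label{as:cost}
Each $c_t$ is convex, and $\norm{\nabla c_t(z)}\le G\max\{D,\norm z\}$ for all $z$.
\end{assumption}

\begin{definition}
A \emph{linear policy} $\pi$ has an internal state of any finite dimension and obeys
\[
s_{t+1}=A_\pi s_t+B_\pi x_t,\qquad u_t=K_\pi x_t+C_\pi s_t,\qquad s_0=0.
\]
It is \emph{static} if it has no internal state. Its \emph{gain} is $\norm{[K_\pi\ \,C_\pi]}$, and its closed-loop matrix is
\[
F_\pi=\begin{bmatrix}A+BK_\pi&BC_\pi\\B_\pi&A_\pi\end{bmatrix}.
\]
On a given disturbance sequence, $\pi$ is \emph{$D$-bounded} if $\norm{(x_t^\pi,u_t^\pi,s_t^\pi)}\le D$ for all $t<T$. It is \emph{externally $D$-bounded} if $\norm{(x_t^\pi,u_t^\pi)}\le D$ for all $t<T$.
\end{definition}

The learner knows $D$, but does not know in advance which policies will be $D$-bounded.

\begin{definition}\label{def:class}
For $|\gamma|\le1/2$, the class $\cP(\kappa,\gamma)$ consists of the linear policies with gain at most $\kappa$ and $\norm{F_\pi^k}\le\kappa^2(1-\gamma)^k$ for all $k\ge0$. Its subclass $\cS(\kappa,\gamma)$ requires $F_\pi=HLH^{-1}$, where $\norm H,\norm{H^{-1}}\le\kappa$ and $L$ is diagonal with entries in $[0,1-\gamma]$.
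\end{definition}

For $\gamma>0$, the static members of $\cS(\kappa,\gamma)$ are the diagonalizably stable policies of \cite{OSC}. The class $\cP(\kappa,0)$ contains the $(\kappa,\gamma)$-strongly stable policies for all $\gamma>0$ at once.

\begin{definition}\label{def:minimax}
Fix $n$, $G$, $D\ge W$, $\kappa\ge3$, $\Gamma\ge2$ and $\tau\ge2$. For strongly convex costs, also fix a modulus $\alpha\in(0,G/2]$. An instance consists of a plant of any dimension with $\psi(\tau)=0$, disturbances and costs. It must satisfy Assumptions~\ref{as:plant} and~\ref{as:cost} and have a nonempty comparator set. The \emph{dimension-free minimax regret} is the infimum, over randomized algorithms with integrable controls, of the supremum over instances of $\mathbb E\sup_\pi\Reg_T(\pi)$. Rates refer to $T\to\infty$, with constants depending on the fixed parameters and not on $\gamma$.
\end{definition}

\section{Analysis Overview}\label{sec:overview}

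Write $v_t^\pi=u_t^\pi-K_0x_t^\pi$. The first lemma reduces control to online linear optimization with delay.

\begin{lemma}\label{lem:memory}
Suppose $\pi$ is externally $D$-bounded, the learner plays $\norm{v_t}\le2R$, and the costs are $\alpha$-strongly convex for some $\alpha\ge0$. Then $\norm{v_t^\pi}\le R$, $\norm{\ell_t}\le1$, and
\[
\Reg_T(\pi)\le G_0\Big(\sum_t\ip{\ell_t,v_t-v_t^\pi}+3R\psi(\tau)T\Big)-\frac\alpha{8\kappa^2}\sum_t\norm{v_t-v_t^\pi}^2.
\]
\end{lemma}

Call $\mu=(\mu_l)_{0\le l<2m}$ a \emph{spectral measure} if its entries are Hermitian positive semidefinite $n\times n$ matrices with $\sum_l\mu_l\preceq I$. Put
\[
\mathcal E_j(\mu)=\sum_lf_{jl}^*\mu_lf_{jl},\qquad L_1=2\kappa\Lambda_1,\qquad L_2=2\kappa\Lambda_2.
\]
The next lemma takes the place of the usual truncation of the comparator's memory.

\begin{lemma}\label{lem:decomp}
For $\pi$ as in Theorem~\ref{thm:main}, we can write $v_t^\pi=M^\star\phi_t+y_t^\star$ with $\norm{M^\star}_F^2\le3mnL_1^2$. There is a spectral measure $\mu$, the same for all blocks, such that for every $j$ and all vectors $g_t$,
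\[
\Big|\sum_{t\in I_j}\ip{g_t,y_t^\star}\Big|\le L_2D\sqrt{2\mathcal E_j(\mu)}.
\]
\end{lemma}

The two learners have the following guarantees whenever $\norm{g_t}\le1$ for all $t$.

\begin{lemma}\label{lem:driven}
For every matrix $M$, $\ \sum_t\ip{g_t,p_t-M\phi_t}\le\norm M_F^2/\eta_1+3\eta_1\tau mW^2T$.
\end{lemma}

\begin{lemma}\label{lem:free}
For every spectral measure $\mu$, $\ \sum_t\ip{g_t,y_t}\le\frac{\eta_2}4\big(\Psi-\sum_j\mathcal E_j(\mu)\big)$.
\end{lemma}

Thus the free part of the comparator can gain only when the gradients have large energy under $\mu$, and in that case the second learner gains as well.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:memory} and \eqref{eq:grad}, $\norm{g_t}\le\norm{\ell_t}\le1$. We first check that
\begin{equation}\label{eq:clip}
\ip{\ell_t,v_t-v_t^\pi}\le\ip{g_t,\tilde v_t-v_t^\pi}.
\end{equation}
In the second case of \eqref{eq:grad}, this follows from $\ip{\ell_t,v_t}\le\ip{\ell_t,\tilde v_t}$. In the first case, let $e=\tilde v_t/\norm{\tilde v_t}$. Since $g_t\perp e$, the left side minus the right side equals $\ip{\ell_t,e}(R-\ip{e,v_t^\pi})\le0$.

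Lemmas~\ref{lem:decomp} and~\ref{lem:driven} and the choice of $\eta_1$ give
\begin{equation}\label{eq:one}
\sum_t\ip{g_t,p_t-M^\star\phi_t}\le6L_1mW\sqrt{n\tau T}.
\end{equation}
Let $\mathcal E=\sum_j\mathcal E_j(\mu)$. Lemmas~\ref{lem:decomp} and~\ref{lem:free}, with Cauchy--Schwarz over the $N\le2T/m$ blocks, give
\begin{align}
\sum_t\ip{g_t,y_t-y_t^\star}
&\le\frac{\eta_2}4(\Psi-\mathcal E)+L_2D\sqrt{2N\mathcal E}
\le\frac{\eta_2\Psi}4+\frac{2NL_2^2D^2}{\eta_2}\notag\\
&=L_2D\sqrt{2N\Psi}\le L_2D\Big(5T\sqrt{\tau/m}+17\sqrt{nmT\log(6m)}\Big).\label{eq:two}
\end{align}
Add \eqref{eq:one} and \eqref{eq:two}, then apply \eqref{eq:clip} and Lemma~\ref{lem:memory}. The running time is proved in Section~\ref{sec:time}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Both $mW\sqrt{nT}$ and $DT/\sqrt m$ have order $n^{1/6}W^{1/3}D^{2/3}T^{5/6}$. The condition on $T$ gives $m\le T$ and $nm^2\log(6m)=O(T)$. Hence the other terms in the bracket are $O(\kappa^2DT/\sqrt m)$.
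\end{proof}

\section{Approximation Results}\label{sec:approx}

The idea is to unroll the comparator from every time in an earlier block and average the resulting identities. This turns its free part into a convolution with a bounded signal.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $\xi_t=(x_t^\pi,s_t^\pi)$, $F=F_\pi$, $C=[K_\pi-K_0\ \ C_\pi]$ and $Ew=(w,0)$. Then
\begin{equation}\label{eq:filter}
\xi_{t+1}=F\xi_t+Ew_t,\qquad v_t^\pi=C\xi_t,\qquad\norm C\le2\kappa,\qquad\norm E\le1.
\end{equation}
For $t\in I_j$ and $s\in I_{j-2}$, we have $\xi_t=F^{t-s}\xi_s+\sum_{i=s}^{t-1}F^{t-1-i}Ew_i$. This also holds for negative $s$. Averaging over $s$ gives $w_i$ the weight $\omega_j(i)$, so
\begin{equation}\label{eq:split}
v_t^\pi=M^\star\phi_t+y_t^\star,\qquad
M^\star=[CE\ \ CFE\ \cdots\ CF^{3m-1}E],\qquad
y_t^\star=\frac1m\sum_{s\in I_{j-2}}CF^{t-s}\xi_s.
\end{equation}
Each of the $3m$ submatrices of $M^\star$ has $n$ rows and norm at most $L_1$. This bounds $\norm{M^\star}_F$.

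All lags $t-s$ in $y_t^\star$ lie in $[m,3m)$. Define $\Theta_k=CF^k$ on that range and extend $\Theta$ with period $2m$. Set
\[
\hat\Theta_l=\sum_{k=m}^{3m-1}e^{-\ii k\theta_l}\Theta_k,\qquad
\mu_l=\frac{\hat\Theta_l\hat\Theta_l^*}{(2mL_2)^2}.
\]
By Parseval's identity,
\[
\sum_l\mu_l=\frac1{2mL_2^2}\sum_{k=m}^{3m-1}\Theta_k\Theta_k^\top\preceq I.
\]
So $\mu$ is a spectral measure, and it does not depend on $j$.

The periodic sequence $h_s=\sum_{t\in I_j}\Theta_{t-s}^\top g_t$ has discrete Fourier transform $\hat\Theta_l^*f_{jl}$. Its energy over one period is therefore
\[
\frac1{2m}\sum_l\norm{\hat\Theta_l^*f_{jl}}^2=2mL_2^2\,\mathcal E_j(\mu).
\]
Using $\norm{\xi_s}\le D$, we conclude that
\[
\Big|\sum_{t\in I_j}\ip{g_t,y_t^\star}\Big|
=\frac1m\Big|\sum_{s\in I_{j-2}}\ip{h_s,\xi_s}\Big|
\le\frac D{\sqrt m}\Big(\sum_{s\in I_{j-2}}\norm{h_s}^2\Big)^{1/2}
\le L_2D\sqrt{2\mathcal E_j(\mu)}.\qedhere
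\]
\end{proof}

The bound on $\xi_s$ was used only in the last display.

\section{Learning Results}\label{sec:learn}

\subsection{Learning the driven part}

\begin{proof}[Proof of Lemma~\ref{lem:driven}]
Restrict all sums to blocks of one parity. Let $Z_t=g_t\phi_t^\top$ and $Z=\sum_tZ_t$. Then
\[
\sum_t\ip{g_t,p_t}=-\frac{\eta_1}2\sum_{|t-s|\ge\tau}\ip{Z_s,Z_t}
\le-\frac{\eta_1}2\norm Z_F^2+\eta_1\tau\sum_t\norm{Z_t}_F^2.
\]
Also $-\sum_t\ip{g_t,M\phi_t}=-\ip{M,Z}\le\norm M_F^2/(2\eta_1)+\eta_1\norm Z_F^2/2$. Add these inequalities, sum over both parities, and use $\norm{Z_t}_F^2\le3mW^2$.
\end{proof}

\subsection{Learning the spectral measure}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
\emph{Gain within a block.} Fix $j$ and write $P_{jl}=f_{jl}f_{jl}^*$. The matrices $Q_{jl}$ are Hermitian and positive semidefinite. Hence $J_{-k}=J_k^\top$, and
\[
\sum_l\ip{Q_{jl},P_{jl}}=\sum_{s,t\in I_j}g_t^\top J_{t-s}g_s,\qquad
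2|g_t^\top J_{t-s}g_s|\le g_t^\top J_0g_t+g_s^\top J_0g_s.
\]
The pairs with $|t-s|<\tau$ contribute at most $2\tau\sum_tg_t^\top J_0g_t=\sum_l\ip{Q_{jl},V_j}$. The remaining pairs contribute exactly $-\frac2{\eta_2}\sum_t\ip{g_t,y_t}$. Thus
\begin{equation}\label{eq:gain}
\sum_l\ip{Q_{jl},P_{jl}-V_j}\le-\frac2{\eta_2}\sum_{t\in I_j}\ip{g_t,y_t}.
\end{equation}

\emph{Growth of the weights.} Let $\beta_0=1/(36m^2)$, and drop the indices on $P,V,X$. We have $\norm P\le m^2$ and $\norm V\le2\tau m\le2m^2$. So $\norm{\beta_0X}\le1$, and
\[
X^2\preceq2P^2+18V^2\preceq2m^2P+36m^2V.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
e^{\beta_0X}\preceq I+\beta_0\big(\tfrac{19}{18}P-2V\big)\preceq I+2\beta_0(P-V).
\]
The Golden--Thompson inequality states that $\Tr e^{S+Y}\le\Tr(e^Se^Y)$ for Hermitian $S,Y$. Together with \eqref{eq:gain}, it gives
\begin{equation}\label{eq:pot}
\sum_l\Tr Q_{j+2,l}\le\sum_l\Tr Q_{jl}-\frac{4\beta_0}{\eta_2}\sum_{t\in I_j}\ip{g_t,y_t}.
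\end{equation}

\emph{Comparison with $\mu$.} Restrict sums to one parity. Let $S_l=\beta_0\sum_jX_{jl}$ and $\bar Q_l=e^{S_l}/(2m)$. The weights start with total trace $n$, so \eqref{eq:pot} yields
\[
\sum_l\Tr\bar Q_l\le n-\frac{4\beta_0}{\eta_2}\sum_t\ip{g_t,y_t}.
\]
From $x\le e^x$ we get $S_l\preceq\log(2m)I+\bar Q_l$. Since $0\preceq\mu_l\preceq I$ and $\sum_l\Tr\mu_l\le n$,
\[
\beta_0\sum_j\big(\mathcal E_j(\mu)-3\Tr V_j\big)\le\sum_l\ip{\mu_l,S_l}
\le n\log(2m)+n-\frac{4\beta_0}{\eta_2}\sum_t\ip{g_t,y_t}.
\]
Sum over both parities and divide by $\beta_0$. The lemma follows from $\sum_j\Tr V_j\le2\tau T$ and $1+\log(2m)\le\log(6m)$.
\end{proof}

\subsection{Accounting for the memory of the plant}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
We have $v=[-K_0\ \,I]z$, and this matrix has norm at most $2\kappa$. So $\norm{v_t^\pi}\le R$ and $\norm{v_t-v_t^\pi}\le2\kappa\norm{z_t-z_t^\pi}$. The two trajectories share their disturbances, which gives
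\[
z_t-z_t^\pi=\sum_{i=0}^t\Phi_i(v_{t-i}-v_{t-i}^\pi).
\]
It follows that $\norm{z_t}\le D+3R\Gamma\le7\kappa\Gamma D$. Therefore $\norm{\nabla c_t(z_t)}\le G_0/\Gamma$ and $\norm{\ell_t}\le1$.

By convexity, the regret in round $t$ is at most $\ip{\nabla c_t(z_t),z_t-z_t^\pi}-\frac\alpha2\norm{z_t-z_t^\pi}^2$. Substitute the displayed identity into the inner product and sum over $t$. The terms with $i<\tau$ sum to $G_0\sum_s\ip{\ell_s,v_s-v_s^\pi}$. The others sum to at most $3G_0R\psi(\tau)T$.
\end{proof}

\section{Running Time}\label{sec:time}

We use two standard facts about scalar sequences of length $q$. A convolution or correlation takes $O(q\log q)$ operations by the FFT. A causal convolution with a known filter can be computed as its input arrives, in $O(q\log^2q)$ operations overall \cite{FiSt,FF}. The driven learner needs more, because its filter changes in every round.

\begin{lemma}\label{lem:fast}
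Let $a_i,b_i\in\R^d$ and $e_i\in\R^n$ vanish for $i<0$ and be revealed after round $i$. The outputs
\[
o_t=\sum_{s<t}e_s\sum_{k\ge1}\ip{a_{s-k},b_{t-k}},\qquad0\le t<q,
\]
can be produced online in $O(ndq\log^3q)$ operations.
\end{lemma}

\begin{proof}
Each pair $s<t$ belongs to exactly one pair of sibling dyadic intervals, $s\in[c-r,c)$ and $t\in[c,c+r)$. Here $r$ is a power of two and $c$ is an odd multiple of $r$. Split the sum over $k$ according to whether $t-k\ge c$. The left interval then contributes
\[
\sum_{k=1}^{t-c}U_kb_{t-k}+\sum_{s=c-r}^{c-1}\rho_c(t-s)\,e_s
\]
to $o_t$, where
\[
U_k=\sum_{s=c-r}^{c-1}e_sa_{s-k}^\top,\qquad\rho_c(k)=\sum_{i<c}\ip{a_{i-k},b_i}.
\]
At time $c$, the matrices $U_k$ for $1\le k<r$ are correlations of known segments of length $O(r)$. So are the differences $\rho_c(k)-\rho_{c-2r}(k)$ for $1\le k<2r$, and $\rho_{c-2r}$ is stored from the previous pair at this level. The first sum is an online convolution and the second is an ordinary one. Each pair of intervals costs $O(ndr\log^2q)$, and there are $O(\log q)$ levels.
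\end{proof}

In block $j$, put $b_i=\omega_j(i)w_i$, which vanishes for $i<(j-2)m$. Then
\[
p_t=M_j\phi_t-\eta_1\sum_{s\in I_j,\ s\le t-\tau}g_s\sum_{k\ge1}\ip{b_{s-k},b_{t-k}},
\]
where $M_j$ is the sum of $-\eta_1g_s\phi_s^\top$ over earlier blocks of the same parity. The first term is an online convolution, and $M_j-M_{j-2}$ is a correlation. For the second term, apply Lemma~\ref{lem:fast} on $I_{j-2}\cup I_{j-1}\cup I_j$. Take $a_i=b_{i-\tau+1}$, and take $e_i=g_{i-\tau+1}$ if $i-\tau+1\in I_j$ and $e_i=0$ otherwise. This costs $O(ndm\log^3T)$ per block.

The free learner uses $2m$ matrix exponentials per block, together with FFTs and an online convolution. These cost $O(mn^3+mn^2\log^2T)$. The sequence $\ell_{t-\tau+1}$ is a causal convolution of the cost gradients and costs $O(n(n+d)\log^2T)$ per round. Computing $K_0x_t$ and $w_t$ costs $O(d^2+nd)$. This completes the proof of Theorem~\ref{thm:main}.

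\section{Lower Bounds}\label{sec:lower}

Except in Lemma~\ref{lem:plant}, we use the plant
\begin{equation}\label{eq:hard}
x=(x',x'')\in\R^n\times\R^k,\qquad A=0,\qquad Bu=(u,0),\qquad K_0=0.
\end{equation}
It has $\Gamma=2$ and $\psi(2)=0$. The costs are
\begin{equation}\label{eq:cost}
c_t(z)=\frac{GD}2\,\eps_t\ip{d_t,u}+\frac\alpha2\norm z^2,\qquad0\le\alpha\le G/2,
\end{equation}
where the $\eps_t$ are independent uniform signs and each $d_t$ is a fixed coordinate vector or zero. They satisfy Assumption~\ref{as:cost}.

The learner will have no information about $\eps_t$ when it chooses $u_t$. The term $\frac\alpha2\norm{x_t''}^2$ is common to all policies, and we subtract it. The learner's expected cost is then nonnegative, so it suffices to find a comparator with negative expected cost. We use the Khintchine inequality $\mathbb E|\eps_1+\dots+\eps_q|\ge\sqrt{q/2}$ \cite{Szarek}. An instance for $D=W$ is also an instance for larger $D$, so for rates in $T$ we may take $G=D=W=1$.

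\subsection{Stable and marginally stable comparators}

A slow closed loop can integrate small disturbances into a large signal. It can then attach a separate decision to each of many directions while keeping a bounded gain.

\begin{lemma}\label{lem:lowA}
Let $0\le\gamma\le\min\{1/2,W/D\}$ and $T\ge4nD/W$. Every algorithm has an instance with linear costs on which its expected regret against $D$-bounded static policies in $\cS(3,\gamma)$ is
\[
\Omega\Big(G\min\Big\{\frac{DW\sqrt{nT}}\gamma,\ n^{1/6}W^{1/3}D^{5/3}T^{5/6}\Big\}\Big).
\]
For $\gamma=0$ and strongly convex costs, the dimension-free minimax regret against these policies is $\Omega(T^{3/4})$.
\end{lemma}

\begin{proof}
Choose an integer $1\le k\le T/4$ and an amplitude $0<a\le D/2$. Put $b=a\sqrt{\lceil k/n\rceil}$, and suppose that
\begin{equation}\label{eq:feas}
b\,(8k/T+\gamma)\le W/2.
\end{equation}
Let $q=\lfloor T/(2k)\rfloor\ge T/(4k)$. Define $r_t\in\R^k$ by $r_0=0$ and $r_t=be_j$ for $(2j-1)q\le t\le2jq$, $1\le j\le k$. Interpolate linearly between these plateaus, and keep $r_t$ constant after the last one. Set
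\[
w_t=\big(0,\ r_{t+1}-(1-\gamma)r_t\big).
\]
By \eqref{eq:feas}, $\norm{w_t}\le W/2$. Assign plateaus to inputs $i(j)\in\{1,\dots,n\}$ cyclically. Take $d_t=e_{i(j)}$ for $(2j-1)q\le t<2jq$, and $d_t=0$ elsewhere. Let $\sigma_j\in\{\pm1\}$ be the sign of the sum of the $\eps_t$ in those $q$ rounds.

Define $M\in\R^{n\times k}$ by $Me_j=-(a/b)\sigma_je_{i(j)}$. Its rows have disjoint supports of size at most $\lceil k/n\rceil$, so $\norm M\le1$. The policy $K=[(1-\gamma)I\ \ M]$ satisfies
\[
A+BK=H\diag\big((1-\gamma)I,0\big)H^{-1},\qquad
H=\begin{bmatrix}I&-M/(1-\gamma)\\0&I\end{bmatrix},
\]
and hence lies in $\cS(3,\gamma)$. By induction, it plays $u_t=Mr_t$. Thus $\norm{u_t},\norm{x_t'}\le a$, and the policy is $D$-bounded. Its expected cost is at most
\[
-\frac{GDa}2\,k\sqrt{q/2}+\alpha a^2T\le-\frac{GDa}6\sqrt{kT}+\alpha a^2T.
\]

For $\alpha=0$, let
\[
k_1=\min\big\{n(W/(\gamma D))^2,\ n^{1/3}(TW/D)^{2/3}\big\}\in[n,T],
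\]
where the first entry is infinite if $\gamma=0$. Take $k=\max\{1,\lfloor k_1/4\rfloor\}\ge k_1/8$ and $a=D/26$. Condition \eqref{eq:feas} holds because $\sqrt{2k_1/n}\,(8k_1/T+\gamma)\le13W/D$. The regret is $\Omega(GD^2\sqrt{k_1T})$, as claimed.

For $\alpha>0$, $\gamma=0$ and $G=D=W=1$, take $k=\lfloor T^{3/4}/4\rfloor$ and $a=\sqrt{k/T}/12$. The left side of \eqref{eq:feas} is at most $\frac23k^2T^{-3/2}\le\frac12$. The regret is at least $k/72-k/288=k/96$.
\end{proof}

\subsection{Unstable comparators}

An unstable loop magnifies the digits of its own gain, so a single scalar can encode a new decision in every phase.

\begin{lemma}\label{lem:lowU}
For $-1/2\le\gamma\le-T^{-1/3}$, the minimax regret against $D$-bounded static policies in $\cS(3,\gamma)$ is $\Omega(T\sqrt{|\gamma|})$, even when $d=n$.
\end{lemma}

\begin{proof}
Take $k=0$, $\alpha=0$ and $G=D=W=1$. We use policies $K=\lambda I$, and only the first coordinate is disturbed or charged. Let
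\[
q=\Big\lceil\frac{\log10}{\log(1+|\gamma|)}\Big\rceil\le\frac4{|\gamma|},\qquad
q'=\lceil q/300\rceil,\qquad a=\frac1{15},\qquad
\mathcal I_1=[8^{1/q},10^{1/q}].
\]
Every $\lambda\in\mathcal I_1$ gives a policy in $\cS(3,\gamma)$. Phase $j$ consists of rounds $jq+1,\dots,(j+1)q$. In each complete phase $j\ge1$, put $d_t=e_1$ in the first $q'$ rounds, and put $d_t=0$ at all other times. Disturbances occur only at multiples of $q$. Writing $Y_j(\lambda)=x_{jq+1}/a$ for the policy's rescaled state, we have
\[
Y_{j+1}=\lambda^qY_j+w_{(j+1)q}/a.
\]
Set $w_0=a$ and $w_q=-9a$. Then $Y_0=1$, and $Y_1=\lambda^q-9$ maps $\mathcal I_1$ onto $[-1,1]$.

We now construct nested intervals. Recall that if the image of a closed interval under a continuous function contains a closed interval $\mathcal J$, then some closed subinterval is mapped exactly onto $\mathcal J$. Suppose $Y_j(\mathcal I_j)=[-1,1]$ and phase $j$ is complete. Let $S_i=\sum_{i'=i}^{q'}\eps_{jq+i'}$, and choose $\sigma\in\{\pm1\}$ with $\sigma S_1=-|S_1|$. Restrict to a subinterval that $\sigma Y_j$ maps onto $[1/2,1]$. There, $\sigma\lambda^qY_j$ takes a value at most $5$ and a value at least $8$. Set $w_{(j+1)q}=-6a\sigma$. We can then restrict further to an interval $\mathcal I_{j+1}$ that $Y_{j+1}$ maps onto $[-1,1]$. Each disturbance depends only on signs that have already been revealed.

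Pick $\lambda$ in the last interval. Then $|x_t|,|u_t|\le10a$ throughout, so the policy is $1$-bounded. Summation by parts expresses its cost in phase $j$ as
\[
\frac{a\lambda Y_j}2\Big(S_1+\sum_{i=2}^{q'}(\lambda^{i-1}-\lambda^{i-2})S_i\Big)
\le\frac a2\Big(-\frac{|S_1|}2+\frac{36}q\sum_{i=2}^{q'}|S_i|\Big).
\]
Here we used $\sigma\lambda Y_j\in[1/2,3/2]$ and $0\le\lambda^{i-1}-\lambda^{i-2}\le10\log\lambda\le24/q$. The right side does not involve $\lambda$. Since $\mathbb E|S_i|\le\sqrt{q'}$, its expectation is at most $-a\sqrt{q'}/10$. There are $\Omega(T/q)$ complete phases, so the regret is $\Omega(T/\sqrt q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
The classes grow as $\gamma$ decreases, so Lemmas~\ref{lem:lowA} and~\ref{lem:lowU} give all the lower bounds. For the upper bounds, apply Theorem~\ref{thm:main} with
\[
\begin{array}{lll}
m=\lceil\gamma^{-1}\log T\rceil,&\Lambda_1=\kappa^2,\ \Lambda_2=\kappa^2/T&\text{if }\gamma\ge T^{-1/3},\\
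m=\lceil T^{1/3}\rceil,&\Lambda_1=\Lambda_2=e^6\kappa^2&\text{if }|\gamma|\le T^{-1/3},\\
m=\tau\lceil1/|\gamma|\rceil,&\Lambda_1=\Lambda_2=e^{6\tau}\kappa^2&\text{if }\gamma\le-T^{-1/3}.
\end{array}
\]
In each case $\tau\le m\le T$ for large $T$.
\end{proof}

\subsection{Plants with long memory}

\begin{lemma}\label{lem:plant}
On the scalar plant $A=1$, $B=1/T$, with $G=D=W=1$, every algorithm has worst-case expected regret $\Omega(T)$ against the $1$-bounded static policies in $\cS(1,0)$.
\end{lemma}

\begin{proof}
Let $T\ge100$, $q=\lfloor T/100\rfloor$ and $t_0=T-q$. The only disturbance is $w_0=1/2$. For one uniform sign $\sigma$, let
\[
c_t(x,u)=\tfrac12(|u|-1)_++\tfrac12\sigma x\,\mathbf 1[t\ge t_0].
\]
Put $U=\sum_t(|u_t|-1)_+$. For $t\ge t_0$ we have $|x_t-x_{t_0}|\le(q+U)/T$, and $x_{t_0}$ is independent of $\sigma$. The learner's expected cost is therefore at least $\frac12\mathbb E[U-q(q+U)/T]\ge-q/200$. If $\sigma=-1$, the policy $K=0$ pays $-q/4$. If $\sigma=1$, the policy $K=-1$ has $x_t\le1/4$ for $t\ge t_0$ and pays at most $q/8$. The expected regret is at least $q/16-q/200$.
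\end{proof}

\section{Advantage of Real Eigenvalues}\label{sec:real}

With nonnegative real eigenvalues, the free part in each block lies near a known space of dimension $O(\log^2T)$. This is the low-rank property behind spectral filtering \cite{HSZ,OSC}. We use an elementary basis that also covers the eigenvalue $1$.

\begin{lemma}\label{lem:basis}
For every integer $\nu\ge1$ there are vectors $\chi(0),\dots,\chi(m-1)\in[0,1]^h$, with $h\le1+\nu(1+\log_2m)$, such that the following holds. Every $\lambda\in[0,1]$ has coefficients $c(\lambda)\in[0,1]^h$ with $|\lambda^i-\ip{c(\lambda),\chi(i)}|\le2^{-\nu}$ for all $i<m$.
\end{lemma}

\begin{proof}
Use one coordinate for $i=0$, which also settles $\lambda=0$. For $\lambda=e^{-s}$ and $b\le i<2b$, with $b$ a power of two,
\[
\lambda^i=\sum_{r\ge0}2^{-r}\,\frac{e^{-2bs}(2bs)^r}{r!}\Big(\frac{2b-i}b\Big)^r.
\]
The middle factors are nonnegative and sum to one. On each dyadic interval, keep the terms with $r<\nu$.
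\end{proof}

The next lemma is a vector-valued form of the method of \cite{HAK,Luo}.

\begin{lemma}\label{lem:ons}
Let $\beta>0$. Suppose a feature vector $\zeta_t$ is known before round $t$, and $\ell_t$, with $\norm{\ell_t}\le1$, is known before round $t+\tau$. There is an algorithm playing $\norm{v_t}\le2R$ such that every $M$ with $\max_t\norm{M\zeta_t}\le2R$ satisfies
\[
\sum_t\ip{\ell_t,v_t-M\zeta_t}\le\frac\beta2\Big(\tau\norm M_F^2+\sum_t\norm{v_t-M\zeta_t}^2\Big)
+\frac\tau{2\beta}\log\det\Big(I+\sum_t\zeta_t\zeta_t^\top\Big).
\]
\end{lemma}

\begin{proof}
Running one copy per residue modulo $\tau$ reduces the claim to $\tau=1$. Let $\Sigma_t=I+\sum_{s\le t}\zeta_s\zeta_s^\top$ and $\norm M_t^2=\Tr(M\Sigma_tM^\top)$. Start from $\tilde M_0=0$. Let $M_t$ be the projection of $\tilde M_t$ onto $\{M:\norm{M\zeta_t}\le2R\}$ in the norm $\norm\cdot_{t-1}$. Play $v_t=M_t\zeta_t$, and set $\tilde M_{t+1}=M_t-\beta^{-1}\ell_t\zeta_t^\top\Sigma_t^{-1}$. Expanding the square and using the projection gives
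\[
\norm{\tilde M_{t+1}-M}_t^2\le\norm{\tilde M_t-M}_{t-1}^2+\norm{v_t-M\zeta_t}^2
-\frac2\beta\ip{\ell_t,v_t-M\zeta_t}+\frac{\zeta_t^\top\Sigma_t^{-1}\zeta_t}{\beta^2}.
\]
Sum over $t$, using $\zeta_t^\top\Sigma_t^{-1}\zeta_t\le\log\det\Sigma_t-\log\det\Sigma_{t-1}$.
\end{proof}

Without real eigenvalues, a comparator can assemble each of its actions gradually in a shift register.

\begin{lemma}\label{lem:lowB}
For convex or strongly convex costs, the dimension-free minimax regret against $\cP(2,0)$ is $\Omega(T^{5/6})$ for $D$-bounded policies and $\Omega(T)$ for externally $D$-bounded policies.
\end{lemma}

\begin{proof}
Use \eqref{eq:hard} and \eqref{eq:cost} with $G=D=W=1$, $k=T$ and $w_t=(0,e_{t+1}/2)$. Fix an integer $q\le\sqrt T$ and put $a=q/(4\sqrt T)$. Take $d_t=e_1$ for $t>q$, and $d_t=0$ otherwise. Draw signs up to $\eps_{T+q}$, and let $Y\in\R^{q\times T}$ have entries $Y_{it}=\eps_{t+i}$.

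Consider the policy with state $s\in\R^q$ given by
\[
s_{t+1}^{(i)}=s_t^{(i+1)}-\frac{2a}q(Yx_t'')_i,\qquad s^{(q+1)}\equiv0,\qquad u_t=s_t^{(1)}e_1.
\]
By induction, $s_t^{(i)}=-\frac aq\eps_{t+i-1}\min\{q+1-i,t-1\}$ for $t\ge1$. Thus $\norm{u_t}\le a$ and $\norm{s_t}\le a\sqrt q$, and $u_t=-a\eps_te_1$ for $t>q$. For large $T$, the cost of this policy is at most
\[
-a(T-q-1)/2+a^2T/2\le-aT/4.
\]

The diagonal entries of $YY^\top$ equal $T$, and each off-diagonal entry has second moment $T$. By Markov's inequality, $\norm{YY^\top-TI}_F\le2T$ with probability at least $3/4$. On this event, $\norm{B_\pi}\le(2a/q)\sqrt{3T}\le1$. The closed loop has norm at most one on the invariant subspace $x''=0$, and it maps every vector into that subspace. So all its powers have norm at most $2$, and the policy lies in $\cP(2,0)$. Off this event, use the zero policy. The expected regret is at least $3aT/16$.

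With $q=\lfloor T^{1/3}\rfloor$, we have $a\sqrt q\le1/4$. The policy is then $1$-bounded, and $aT=\Omega(T^{5/6})$. With $q=\lfloor\sqrt T\rfloor$, it is externally $1$-bounded, and $a\ge1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Lemmas~\ref{lem:lowA} and~\ref{lem:lowB} give the lower bounds. Theorem~\ref{thm:main} gives the upper bounds in the second row. Playing $v_t=0$ in Lemma~\ref{lem:memory} gives those in the third.

For the first row, let $\pi\in\cS(\kappa,0)$ be externally $D$-bounded. Identity \eqref{eq:split} still holds, with $\norm{M^\star}_F^2=O(m)$. Since the powers of $F$ are bounded, $\norm{\xi_t}=O(T)$. On block $j$ we therefore have $y_t^\star=CHL^{t-jm}H^{-1}\bar\xi_j$ for a vector $\bar\xi_j$ of norm $O(T)$.

Apply Lemma~\ref{lem:basis} to the diagonal entries of $L$, with $\nu=O(\log T)$ and $h=O(\log^2T)$. This gives matrices $M^{(j)}\in\R^{n\times h}$ whose columns have norm $O(T)$, such that
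\[
\norm{y_t^\star-M^{(j)}\chi(t-jm)}\le R/T\qquad(t\in I_j).
\]
These estimates do not depend on the dimension, because the norm of a diagonal matrix is its largest absolute entry.

For $0<\beta\le1$, run Lemma~\ref{lem:ons} with
\[
\zeta_t=\big(\sigma\phi_t,\ T^2e_j\otimes\chi(t-jm)\big)\quad(t\in I_j),\qquad\sigma^2=\beta/\sqrt T.
\]
The matrix $M=[M^\star/\sigma\ \ T^{-2}M^{(0)}\ \cdots\ T^{-2}M^{(N-1)}]$ satisfies $\norm{M\zeta_t-v_t^\pi}\le R/T$ and $\norm M_F^2=O(m/\sigma^2+1)$. The Gram matrix of the $\zeta_t$ is a sum of two positive semidefinite matrices. One has trace $O(\sigma^2mT)$. The other has rank at most $Nh$ and norm $T^{O(1)}$. Hence the log-determinant is $O(\sigma^2mT+Nh\log T)$, and
\[
\sum_t\ip{\ell_t,v_t-v_t^\pi}\le\beta\sum_t\norm{v_t-v_t^\pi}^2+O\Big(m\sqrt T+\frac{T\log^3T}{m\beta}\Big).
\]
Insert this into Lemma~\ref{lem:memory}. For convex costs, the choices $m=\lceil T^{1/3}\rceil$ and $\beta=T^{-1/6}$ give $\tilde O(T^{5/6})$. For strongly convex costs, take $\beta=\min\{1,\alpha/(8\kappa^2G_0)\}$, which absorbs the quadratic term. Then $m=\lceil T^{1/4}\rceil$ gives $\tilde O(T^{3/4})$.
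\end{proof}

\section{Conclusion and Discussion}

On a plant with short input memory, a comparator with a bounded trajectory does not need a stability margin. Bounded closed-loop powers suffice for sublinear regret, uniformly over the state dimension and the order of the policy, in amortized time polylogarithmic in $T$. The optimal exponent is $5/6$.

The result also applies to prediction, since Lemmas~\ref{lem:decomp}--\ref{lem:free} use only the form \eqref{eq:filter}. Take $\tau=1$, and let $\ell_t$ be a subgradient of a convex $1$-Lipschitz loss at $v_t$. Then \eqref{eq:clip}--\eqref{eq:two} give $O(T^{5/6})$ regret against every system \eqref{eq:filter} with bounded powers, inputs and hidden state. For a fixed number of outputs, this is independent of the hidden and input dimensions.

Several limitations remain. The plant and the radius $D$ must be known. We have not optimized the dependence on $\kappa,\Gamma,\tau$, and we claim no improvement over \cite{OSC} when the plant is as slow as the comparator and $D$ has its worst-case value. The algorithm of Section~\ref{sec:real} takes time polynomial in $T$ per round. Finally, Lemma~\ref{lem:lowB} uses dynamic policies, so for static policies with complex eigenvalues and strongly convex costs we only place the exponent between $3/4$ and $5/6$.

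\end{document}
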